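# THE EXACT MINIMAX RISK IN FITTING A MULTIPLE REGRESSION FUNCTION WITH MIXED DERIVATIVES IN $L_q$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a function $g$ on $[0,1]^p$, $p\ge2$, be observed with independent normal errors of known variance at $n$ points of discrepancy $n^{-1+o(1)}$. Suppose that the derivatives of $g$ of order at most $r$ in each variable have $L_q$ norm at most $L$. We find the asymptotic minimax risk in the $L_s$ norm, including its constant, for all integers $r\ge1$, all $1<q\le\infty$ and all $1\le s<(2r+1)q$.

If also $s\le2(2r+1)$, the risk is $\gamma_s$ times the square root of Pinsker's risk for the radius $\gamma_{q'}L$. Here $\gamma_t$ is the $L_t$ norm of a standard normal variable and $1/q+1/q'=1$. Thus for bounded derivatives the mean integrated squared error is $(2/\pi)^{1/(2r+1)}$ times Pinsker's. In general there is a further factor, the value of an extremal problem for conditional expectations, and it exceeds one when $s>12r+4$. A nonlinear estimate attains the bound, also under sub-Gaussian errors.

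Key words: Multiple regression, mixed smoothness, exact minimax constant, optimal kernel, multiparameter martingale.

AMS subject classifications: Primary 62G08, 62C20; Secondary 60F05.

## 1. INTRODUCTION.

Ahmad and Lin (1982) studied a kernel estimate of a function of $p$ variables, based on one observation from each of $n$ regions of volume $O(n^{-1})$. For functions with $r$ derivatives they state the mean square rate $n^{-2r/(2r+1)}$, whatever the dimension. They then seek the best kernel among those whose Fourier transform differs from one by a multiple of $\prod|u_i|^{r_i}$ near the origin.

For $p\ge2$ that rate contradicts the lower bound of Stone (1980); in their (2.15) a remainder of order $a_n^r$ is counted as $a_n^{rp}$. But a bias which is a power of the *volume* of the window, and a product of characteristic exponents, are natural when the mixed derivative $Dg=\partial_1^r\cdots\partial_p^rg$ is controlled. We ask for the least possible risk under that hypothesis, and for an estimate which attains it.

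The stated rate is then correct up to a logarithmic factor; see Lin (2000), Neumann (2000) and Akakpo (2016). The constant is known for a Hilbert ball with quadratic loss, by the theorem of Pinsker (1980); see Nussbaum (1985) for regression and Ingster and Suslina (2007) for tensor products. Korostelev (1993) and Donoho (1994) found constants for the uniform loss in one variable. Donoho and Johnstone (1998) characterized them for bodies defined through wavelet coefficients. For an $L_q$ bound on a derivative and $L_s$ loss in one variable, Nemirovski (1985) found the rates and the regular zone $s<(2r+1)q$. We know of no published explicit constant in this zone other than for $q=s=2$. We show that with two or more regressors the whole zone can be treated, for every $q>1$.

The model is
$$Y_j=g(x_j)+e_j,\qquad j=1,\dots,n, \tag{1.1}$$
where the $e_j$ are iid and sub-Gaussian, with mean 0 and known variance $\sigma^2>0$. The points $x_j\in[0,1)^p$, $p\ge2$, may depend on $n$, and satisfy
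$$D_n=\sup_R\big|n^{-1}\#\{j:x_j\in R\}-|R|\big|\le n^{-1+o(1)}, \tag{1.2}$$
the supremum being over boxes with sides parallel to the axes. The Hammersley points qualify (Niederreiter, 1992). They put one point in each of $n$ slabs of volume $1/n$, and so form a design of Ahmad and Lin's type. Fix an integer $r\ge1$, $L>0$, and
$$1<q\le\infty,\qquad 1\le s<(2r+1)q. \tag{1.3}$$
Let $\mathcal G$ be the class of continuous $g$ with $\|\partial^\beta g\|_q\le L$ for all $\beta\in\{0,\dots,r\}^p$, and put $R_n(\hat g)=\sup_{g\in\mathcal G}(E\|\hat g-g\|_s^s)^{1/s}$. Write $\gamma_t=(E|Z|^t)^{1/t}$ for $Z\sim N(0,1)$, and
$$\alpha=\frac1{2r+1},\quad \varepsilon^2=\frac{\sigma^2}n,\quad \kappa_n=\frac{(\alpha\log n)^{p-1}}{\pi^p(p-1)!},\quad \rho_n^2=(2r+1)^\alpha\Big(\frac{r\varepsilon^2\kappa_n}{r+1}\Big)^{1-\alpha}.$$
Pinsker's quadratic risk for the radius $S$ is $\rho_n^2S^{2\alpha}$.

One more constant is needed. For an integer $\ell\ge1$ and $u\in\mathbb N^p$, $\mathbb N=\{0,1,\dots\}$, let $\pi_u$ be the proportion of the simplex $\{v\ge0:\sum v_i=\ell+\frac12\}$ lying in $u+[0,1)^p$. Sums over $u$ extend over $\pi_u>0$, that is, over $\ell-p<|u|\le\ell$, where $|u|=\sum u_i$. Let $U_{ij}$, $1\le i\le p$, $1\le j\le\ell$, be independent uniform variables, and $\mathcal U_u=\sigma(U_{ij}:j\le u_i)$. For a family $X=(X_u)$ of functions of these variables put $|X|=(\sum\pi_uX_u^2)^{1/2}$. Define
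$$\Lambda=\sup\Big\{\Big\|\Big(\sum_u\pi_u\,E[X_u\mid\mathcal U_u]^{2\alpha}\Big)^{1/2}\Big\|_s:\ \ell\ge1,\ X_u\ge0,\ \||X|\|_q\le1\Big\}. \tag{1.4}$$

Our result is that, under (1.2), (1.3) and normal errors,
$$\boxed{\ \inf_{\hat g}R_n(\hat g)\sim\gamma_s\,\Lambda\,(\gamma_{q'}L)^{\alpha}\rho_n.\ } \tag{1.5}$$
Moreover $\Lambda=1$ if $s\le2(2r+1)$, which covers the whole zone when $q\le2$, and $1<\Lambda<\infty$ if $s>12r+4$.

The normal moments arise because boxes of the critical volume come in about $(\log n)^{p-1}$ shapes. A sum over all shapes is nearly normal as a function of $x$, whatever its bounded coefficients. Applied to the error of estimation, this gives $\gamma_s$. Applied to test functions for $Dg$, it gives $\gamma_{q'}$. The factor $\Lambda$ appears because boxes of different shapes resolve different digits of $x$.

The estimate is constructed in Section 2, and the normal approximation (Theorem 1) is proved in Section 3. Sections 4 and 5 give the upper bound (Theorem 2) and the lower bound (Theorem 3). Section 6 evaluates $\Lambda$ (Theorem 4).

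Parameters $\eta$ (small) and $M,w,B$ (large) will be fixed in this order. The symbol $o(1)$ refers to the limit $n\to\infty$ followed by $\ell\to\infty$. Constants $C$ do not depend on $\ell$ or on $n$, once $n$ is large. Constants in $O(\eta)$ depend only on $p,r,q,s,L$.

## 2. CONSTRUCTION OF $g_n$.

An $M$-adic box has *shape* $a\in\mathbb N^p$ if its sides are $M^{-a_i}$. Let $E_{i,m}$ denote averaging in $x_i$ over the $M$-adic intervals of length $M^{-m}$. Put $E_a=\prod_iE_{i,a_i}$ and $\Delta_a=\prod_i(E_{i,a_i+1}-E_{i,a_i})$. For $1<t<\infty$ we use
$$\Big\|\sum_a\Delta_af\Big\|_t\asymp\Big\|\Big(\sum_a(\Delta_af)^2\Big)^{1/2}\Big\|_t\le C\|f\|_t, \tag{2.1}$$
$$\Big\|\Big(\sum_a(E_af_a)^2\Big)^{1/2}\Big\|_t\le C\Big\|\Big(\sum_af_a^2\Big)^{1/2}\Big\|_t. \tag{2.2}$$
The first is the inequality of Burkholder (1966), iterated over the coordinates by means of Khintchine's inequality. The second is the product form of an inequality of Stein (1970), and holds for any product filtration with $C=C(p,t)$. For $t\ge2$ it follows from Jensen's inequality, duality and Doob's inequality in each coordinate; the case $t<2$ is its dual.

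We begin with one variable and a rotation of the basis of Alpert (1993). Let $\mathcal V_m$ consist of the functions which are polynomials of degree $<2r$ on each $M$-adic interval of length $M^{-m}$. Let
$$Jf(x)=\frac1{(r-1)!}\int_x^1(y-x)^{r-1}f(y)\,dy .$$
The singular values $b_k$ of $J$ satisfy $b_k\le1$ and $b_k\sim(\pi k)^{-r}$ (Kolmogorov, 1936). If $f$ is orthogonal to the polynomials of degree $<r$ on each interval of length $M^{-m}$, then $J$ and $J^*$ act on these intervals separately, so that
$$\|Jf\|_2,\ \|J^*f\|_2\le M^{-mr}\|f\|_2. \tag{2.3}$$
Choose an orthonormal basis $\psi_k$, $1\le k\le2r(M-1)$, of $\mathcal V_1\ominus\mathcal V_0$ such that the $J\psi_k$ are orthogonal with decreasing norms. The minimax principle and (2.3) give
$$b_{k+2r}-M^{-r}\le\|J\psi_k\|_2\le b_k. \tag{2.4}$$
Put
$$\omega_k=(1+2\eta)^{-1}\min(b_k^{-1/r},\eta M),\qquad \Phi_k=\omega_k^rJ\psi_k .$$
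Both $\psi_k$ and $\Phi_k$ are piecewise polynomials orthogonal to all polynomials of degree $<r$.

A *pure* index $\lambda$ consists of a box $Q_\lambda$, of shape $a$ say, and a vector $k=(k_1,\dots,k_p)$. Let $\psi_\lambda,\Phi_\lambda$ be the tensor products of the $\psi_{k_i}$ and of the $\Phi_{k_i}$, carried to $Q_\lambda$ with their $L_2$ norms preserved. Put $\omega_\lambda=M^{|a|}\prod\omega_{k_i}$, and call $|a|$ the *layer* of $\lambda$. The $\psi_\lambda$ become an orthonormal basis when we add the *coarse* indices. In these, at least one factor is a normalized Legendre polynomial $\psi$ of degree $<2r$, with $a_i=0$, $\omega=1$ and $\Phi=J\psi$. With $\mathbf J=J^{\otimes p}$,
$$\mathbf J\psi_\lambda=\omega_\lambda^{-r}\Phi_\lambda\ \text{ for all }\lambda,\qquad \omega_\lambda^r\langle g,\psi_\lambda\rangle=\langle Dg,\Phi_\lambda\rangle\ \text{ for pure }\lambda. \tag{2.5}$$

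**LEMMA 1.** (a) *For sums over pure indices, $\|\sum c_\lambda\Phi_\lambda\|_2^2\le\sum c_\lambda^2$. With coarse indices included, this holds up to a factor $C$.*

(b) *For a vector $k$ let $\omega_k=\prod\omega_{k_i}$, and let $d_k$ be either $1$ or $\prod\|\Phi_{k_i}\|_2^2$. If $M\ge M_0(\eta)$, then for all $t>0$*
$$\sum_{m\in\mathbb Z}M^m\sum_kd_k1(M^m\omega_k\le t)=(1+O(\eta))\,\pi^{-p}(\log M)^{p-1}\,t .$$

**PROOF.** (a) It suffices to prove $\sum\langle f,\Phi_\lambda\rangle^2\le\|f\|_2^2$ in one variable. Let $f_m$ be the difference of the projections of $f$ on the piecewise polynomials of degree $<r$ at levels $m+1$ and $m$. The $\Phi_k$ are orthogonal with norms at most $(1+2\eta)^{-r}$. Also $\langle f_m,\Phi_k\rangle=\omega_k^r\langle J^*f_m,\psi_k\rangle$. By (2.3) and scaling,
$$\Big(\sum_{\text{layer }a}\langle f,\Phi_\lambda\rangle^2\Big)^{1/2}\le(1+2\eta)^{-r}\Big(\|f_a\|_2+\eta^r\sum_{m\ge1}M^{-(m-1)r}\|f_{a+m}\|_2\Big).$$
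Young's inequality finishes the proof, since $1+2\eta^r\le(1+2\eta)^r$. The coarse indices add only finitely many functions in each coordinate.

(b) In one variable, $c_\eta k\le\omega_k\le M$ and $d_k\le1$ for all $k$. By (2.4), $\omega_k=(1+O(\eta))\pi k$ and $d_k=1+O(\eta)$ for $C_\eta\le k\le M/C_\eta$. Let $tF(t)$ denote the sum in (b) for $p=1$. Then $F(Mt)=F(t)$ and $F\le C_\eta$. After enlarging $C_\eta$, we have $F=(1+O(\eta))/\pi$ on $[C_\eta,M/C_\eta]$, because there the terms $m>0$ vanish and the terms $m<0$ total at most $2r$. For general $p$ the sum equals
$$t\sum_{k_2,\dots,k_p}\Big(\prod_{i\ge2}\frac{d_{k_i}}{\omega_{k_i}}\Big)F\Big(\frac t{\omega_{k_2}\cdots\omega_{k_p}}\Big).$$
Now $\sum_kd_k/\omega_k=(1+O(\eta))\pi^{-1}\log M+O_\eta(1)$. Given the other indices, those $k_p$ for which the argument of $F$ lies outside $\bigcup_mM^m[C_\eta,M/C_\eta]$ contribute $O_\eta(1)$ to $\sum1/\omega_{k_p}$. The assertion follows. ∥

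Write $\mathrm{Sq}(c)=(\sum c_\lambda^2|Q_\lambda|^{-1}1_{Q_\lambda})^{1/2}$.

**LEMMA 2.** *Let $1<t<\infty$. Then $\|\sum c_\lambda\psi_\lambda\|_t\le C\|\mathrm{Sq}(c)\|_t$, and the same holds for sums of pure $\Phi_\lambda$. If $t\le q$ and $g\in\mathcal G$, then $\|\mathrm{Sq}(\omega_\lambda^r\langle g,\psi_\lambda\rangle)\|_t\le C$.*

**PROOF.** Let $f_\lambda$ be a pure $\psi_\lambda$ or $\Phi_\lambda$ of shape $a$. Then
$$f_\lambda=\sum_{i\in\mathbb N^p}\Delta_{a+i}f_\lambda,\qquad |\Delta_{a+i}f_\lambda|\le CM^{-|i|}|Q_\lambda|^{-1/2}1_{Q_\lambda}. \tag{2.6}$$
The first assertion follows by applying (2.1) for each $i$. On $Q_\lambda$ we have
$$|Q_\lambda|^{-1/2}|\langle Dg,\Phi_\lambda\rangle|\le C\sum_iM^{-|i|}E_a|\Delta_{a+i}Dg|,$$
so the second follows from (2.5), (2.2) and (2.1). For coarse indices, fix the polynomial factors and use the same argument in the remaining variables. ∥

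Put $c_\lambda=\varepsilon^{-1}\langle g,\psi_\lambda\rangle$ and
$$y_\lambda=(n\varepsilon)^{-1}\sum_jY_j\psi_\lambda(x_j)=c_\lambda+z_\lambda .$$

**LEMMA 3.** *Fix $c_0>0$. Uniformly in $g\in\mathcal G$ and in indices with $|Q_\lambda|\ge n^{c_0-1}$, the $z_\lambda$ are sub-Gaussian, and any two distinct ones converge in law to independent $N(0,1)$ variables. Also, for $\varphi\in L_2$,*
$$\Big|n^{-1}\sum_j(\mathbf J\varphi)(x_j)^2-\|\mathbf J\varphi\|_2^2\Big|\le CD_n\|\varphi\|_2^2. \tag{2.7}$$

**PROOF.** By the Koksma–Hlawka inequality (Niederreiter, 1992),
$$\Big|n^{-1}\sum_{x_j\in R}f(x_j)-\int_Rf\Big|\le D_nv_R(f)$$
for any box $R$. Here $v_R(f)$ is the Hardy–Krause variation on $R$ plus $\sup_R|f|$. We have $v_R(ff')\le Cv_R(f)v_R(f')$ and $v_R(f)\le C\sum_{\beta\in\{0,1\}^p}\|\partial^\beta f\|_1$. This gives (2.7).

On each of its polynomial pieces, $\psi_\lambda$ has $v_R\le C|Q_\lambda|^{-1/2}$. Hence $|Ez_\lambda|\le Cn^{1/2}D_n|Q_\lambda|^{-1/2}\to0$, and $\mathrm{Cov}(z_\lambda,z_{\lambda'})$ differs from $1(\lambda=\lambda')$ by at most $CD_nn^{1-c_0}\to0$. Since $\|\psi_\lambda\|_\infty=o(n^{1/2})$, Lindeberg's theorem applies. ∥

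For $S\ge0$ let $\tau_n(S)=\{(r+1)(2r+1)S^2/(r\varepsilon^2\kappa_n)\}^\alpha$. With $\tau=\tau_n(S)>0$, integration gives
$$\varepsilon^2\kappa_n\int_0^\tau\Big(1-\frac{\omega^r}{\tau^r}\Big)^2d\omega+\frac{S^2}{\tau^{2r}}=\varepsilon^2\kappa_n\int_0^\tau\Big(1-\frac{\omega^r}{\tau^r}\Big)d\omega=\rho_n^2S^{2\alpha},\qquad \varepsilon^2\kappa_n\int_0^\tau\omega^r(\tau^r-\omega^r)\,d\omega=S^2. \tag{2.8}$$
Define $h$ by $M^h\le\tau_n(1)<M^{h+1}$, and put $N=M^hh^{p-1}$ and $H=\lfloor h/(\ell+\frac12)\rfloor$. Then
$$h\log M\sim\alpha\log n,\qquad \varepsilon^2N\asymp M^{-2hr}\asymp\rho_n^2 .$$

The pure indices in the layers $|m-h|\le w$ are the *main* indices. *Cell* $u$ is the set of shapes with $\lfloor a_i/H\rfloor=u_i$ for all $i$. For a box $Q$ of shape $uH$, the *block* $(u,Q)$ consists of the main indices with shape in cell $u$ and $Q_\lambda\subset Q$. We write $E^u=E_{uH}$.

For large $n$ only cells with $\pi_u>0$ occur, and cell $u$ contains $(1+o(1))\pi_uh^{p-1}/(p-1)!$ shapes of each main layer. So a block has of the order of $\pi_uN|Q|$ indices, a number which tends to infinity with $n$. By Lemma 1(b), for $d_\lambda=1$ or $d_\lambda=\|\Phi_\lambda\|_2^2$,
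$$|Q|^{-1}\sum_{\lambda\in(u,Q)}d_\lambda1(\omega_\lambda\le t)\le(1+O(\eta))\pi_u\kappa_nt,\qquad t>0. \tag{2.9}$$
Given $K$, equality holds in (2.9) for $K^{-1}\le t/\tau_n(1)\le K$ if $w$ is large enough.

We can now define the estimate. Let $\chi(y)=\max(-B,\min(y,B))$ and
$$\mu_\lambda(\tau)=\min\{1,(\omega_\lambda/\tau)^r\},\qquad \Gamma(\mu,y)=1-2\mu+(\mu^2+2\mu B^{-2})\chi(y)^2 .$$
In each block let $\hat\tau$ be the smallest minimizer of $\sum\Gamma(\mu_\lambda(\tau),y_\lambda)$ over $[0,\infty]$. Put $g_n=\varepsilon\sum\hat c_\lambda\psi_\lambda$, where for $\lambda$ in layer $m$
$$\hat c_\lambda=\begin{cases}y_\lambda-\mu_\lambda(\hat\tau)\chi(y_\lambda),&\lambda\text{ main},\\ y_\lambda,&\lambda\text{ not main and }m\le h+w,\\ \mathrm{sgn}(y_\lambda)(|y_\lambda|-(m-h))_+,&m>h+w\text{ and }M^m\le n^{1-c_0},\\ 0,&\text{otherwise.}\end{cases} \tag{2.10}$$
The small constant $c_0$ is chosen in Section 4.

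When $|y_\lambda|\le B$, the first line multiplies $y_\lambda$ by $(1-\omega_\lambda^r/\hat\tau^r)_+$. As $\omega_\lambda$ is a product of $p$ frequencies, this is the analogue of a kernel with product characteristic exponents, with a bandwidth chosen for each location and shape. The clipping is that of Efron and Morris (1971), and blockwise selection goes back to Efromovich and Pinsker (1984).

## 3. ASYMPTOTIC NORMALITY OF SUMS OVER SHAPES.

The results of this section are deterministic; all integrals are with respect to $x$. Let $\mathcal A$ be a set of boundedly many integers, none above $2h$. An *$\mathcal A$-sum* in $p$ variables is a function
$$F=h^{-(p-1)/2}\sum_{|a|\in\mathcal A}d_a,\qquad d_a=\Delta_ad_a,\quad|d_a|\le1 .$$
By (2.1), $\|F\|_t\le C_t$ for all $t<\infty$. The next lemma is a relative of the "Beck gain" of Bilyk, Lacey and Vagharshakyan (2008).

**LEMMA 4.** *The following hold uniformly as $h\to\infty$.*

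(a) *If $p\ge1$, $F$ is an $\mathcal A$-sum, $F'$ is an $\mathcal A'$-sum and $\mathcal A\cap\mathcal A'=\emptyset$, then $\|\int FF'dx_i\|_2\to0$ for each $i$.*

(b) *If $p\ge2$, $F$ is an $\mathcal A$-sum, and each $G_i$ is a complex function not depending on $x_i$ with $|G_i|\le1$, then $\int F\,G_1\cdots G_p\to0$.*

**PROOF.** For $p\ge2$ collect the terms with $a_p=m$, and write $F=h^{-1/2}\sum_{m\le2h}A_m$ and $F_m=h^{-1/2}\sum_{k\le m}A_k$. The $A_m$ are martingale differences in $x_p$. For fixed $x_p$, $A_m$ is an $(\mathcal A-m)$-sum in $p-1$ variables. The same notation, with primes, is used for $F'$.

(a) For $p=1$ the integral is zero. We use induction, take $i=1$, and write $(f,f')=\int ff'dx_1$. Then
$$(F,F')=h^{-1}\sum_m(A_m,A'_m)+h^{-1/2}\sum_m(F_{m-1},A'_m)+h^{-1/2}\sum_m(A_m,F'_{m-1}).$$
The first term tends to zero by induction, and the last two are alike. The second is a sum of martingale differences in $x_p$, and
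$$(F_{m-1},A'_m)=E_{p,m+1}(F,A'_m)-h^{-1/2}(A_m,A'_m).$$
Its squared norm is therefore at most $2h^{-1}\sum_m\|(F,A'_m)\|_2^2+O(h^{-1})$. Bounding the operator norm of a Gram matrix by its Hilbert–Schmidt norm, we have pointwise
$$\sum_m(F,A'_m)^2\le(F,F)\Big(\sum_{m,k}(A'_m,A'_k)^2\Big)^{1/2}.$$
Hence
$$h^{-1}\sum_m\|(F,A_m')\|_2^2\le\|F\|_4^2\Big(h^{-2}\sum_{m,k}\|(A'_m,A'_k)\|_2^2\Big)^{1/2}.$$
The sets $\mathcal A'-m$ and $\mathcal A'-k$ are disjoint for all but $O(h)$ pairs. So the right side tends to zero by induction.

(b) For $\nu\in\{0,1\}^p$ let $F^\nu=F(x_1^{\nu_1},\dots,x_p^{\nu_p})$, a function of $2p$ independent variables. Applying the Cauchy–Schwarz inequality once in each coordinate (the box norm inequality; see Gowers, 2007) gives
$$\Big|\int FG_1\cdots G_p\Big|^{2^p}\le\int\prod_\nu F^\nu .$$
The factors with $\nu_p=1$ do not involve $x_p^0$. Write the product of the other factors as the sum over $m$ of $\prod F_m^\nu-\prod F_{m-1}^\nu$, and expand in the increments $h^{-1/2}A_m^\nu$. Terms with one increment integrate to zero. Terms with three or more total $O(h^{-1/2})$.

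There remain sums $h^{-1}\sum_m\int W_mA_m^\nu A_m^{\nu'}$ with $\nu\ne\nu'$ and $\nu_p=\nu'_p=0$. By (2.1) and Hölder's inequality, $\|W_m\|_2\le C$ and $\|W_m-W_k\|_2\le C(|m-k|/h)^{1/2}$. Making $W_m$ constant on intervals $I$ of length $\delta h$ thus costs $O(\delta^{1/2})$. Choose $i<p$ with $\nu_i\ne\nu_i'$. Integrating first in $x_i^0$ and $x_i^1$, and then using the Cauchy–Schwarz inequality, we get
$$\Big\|h^{-1}\sum_{m\in I}A_m^\nu A_m^{\nu'}\Big\|_2^2\le h^{-2}\sum_{m,k}\Big\|\int A_mA_k\,dx_i\Big\|_2^2 .$$
This tends to zero by (a) in $p-1$ variables. Finally let $\delta\to0$. ∥

**LEMMA 5.** *Suppose that $F_u$ is constant on the boxes of shape $((u_i+p)H)_{i\le p}$ and that $\|F_u\|_2\le C\ell^{1-p}$. Then $\|\sum_u(F_u-E^uF_u)\|_2\le C\ell^{-1/2}$.*

**PROOF.** Write $F_u-E^uF_u=\sum_iF_{u,i}$, where $F_{u,i}=(1-E_{i,u_iH})\prod_{j<i}E_{j,u_jH}F_u$. Then $F_{u,i}$ is orthogonal to $F_{u',i}$ when $|u_i-u_i'|\ge p$. Only $O(\ell^{2p-3})$ pairs of cells remain. ∥

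**THEOREM 1.** *Let $f_\lambda$ stand for $\psi_\lambda$ throughout or for $\Phi_\lambda$ throughout. Let $T=N^{-1/2}\sum_{\rm main}c_\lambda f_\lambda$, where the $c_\lambda$ are any numbers with $N^{-1}\sum|c_\lambda|^t\le K$, and $t>2$ and $K$ are fixed. Let $T_u$ be the part of $T$ from cell $u$, and $V=\sum_uE^u(T_u^2)$. Then, uniformly in $(c_\lambda)$ and in products $G=\prod G_i(x_i)$ with $|G_i|\le1$,*
$$\int Ge^{iT}=\int Ge^{-V/2}+o(1), \tag{3.1}$$
$$\|T\|_{t'}=\gamma_{t'}\|V^{1/2}\|_{t'}+o(1),\qquad1\le t'<t. \tag{3.2}$$

**PROOF.** By Lemmas 1(a) and 2 and Jensen's inequality, $\|T\|_t$ and $\|V^{1/2}\|_t$ are bounded. So (3.2) follows from (3.1), applied to multiples of $T$, by uniform integrability.

To prove (3.1) we make three reductions. We truncate the $c_\lambda$ at a fixed level. We keep only the terms $|i|\le i_0$ of (2.6). We discard the shapes within $i_0$ of the boundary of their cell, which form a vanishing proportion. These steps change $T$ in $L_2$, and $V$ in $L_1$, by arbitrarily little. We may therefore suppose that $T$ is a bounded multiple of an $\mathcal A$-sum and that $T_u$ consists of its terms $d_a$ with $a$ in cell $u$. Then $\|T_u\|_4\le C\ell^{-(p-1)/2}$.

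We use a differential equation for the characteristic function, as in Tikhomirov (1980). For $0\le\xi\le1$ put
$$\Xi=G\exp\{i\xi T+(\xi^2-1)V/2\},\qquad |\Xi|\le1 .$$
We must show that the derivative $\int(iT+\xi V)\Xi$ of $\int\Xi$ is $o(1)$.

Let $T_u^+=\sum_{u'\ge u}T_{u'}$, a sum of boundedly many terms, and fix a box $Q$ of shape $uH$. If $u'\not\ge u$, then $u'_i<u_i$ for some $i$, and on $Q$ the function $T_{u'}$ does not depend on $x_i$. For every $u'$ we have $|u'|<|u|+p$, so $u'_i\le u_i$ for some $i$, and on $Q$ the function $E^{u'}(T_{u'}^2)$ does not depend on $x_i$. Thus on $Q$ the function $\Xi e^{-i\xi T_u^+}$ is a product of the kind in Lemma 4(b). That lemma, applied on each $Q$, gives $\int T_u\Xi e^{-i\xi T_u^+}\to0$ as $n\to\infty$. Expanding the last exponential and summing over the $O(\ell^{p-1})$ cells, we find
$$\int(iT+\xi V)\Xi=\xi\int\Big(V-\sum_uT_uT_u^+\Big)\Xi+O(\ell^{-(p-1)/2})+o(1).$$
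By orthogonality $E^u(T_uT_u^+)=E^u(T_u^2)$. Lemma 5 with $F_u=T_uT_u^+$ shows that the first term is $O(\ell^{-1/2})$. ∥

## 4. THE RISK OF $g_n$.

**THEOREM 2.** *Assume* (1.1)–(1.3). *For every $\delta>0$ the parameters in* (2.10) *can be chosen so that*
$$\limsup_{n\to\infty}R_n(g_n)/\rho_n\le\gamma_s\Lambda(\gamma_{q'}L)^\alpha+\delta .$$

**PROOF.** All bounds are uniform in $g\in\mathcal G$.

*Step 1. The indices which are not main.* Constants in this step do not depend on $w$. Choose a finite $t\in(1,q]$ with $s<(2r+1)t$, and let $\bar s=\max(s,2,t)$, so that $\bar s<(2r+1)t$. It suffices to bound the $L_{\bar s}$ risk. Let $N_m=M^m(m+1)^{p-1}$.

By Lemmas 2 and 3 and Minkowski's inequality, a layer $m<h-w$ contributes at most $C\varepsilon N_m^{1/2}$. These layers total at most $C\rho_nM^{-w/2}$. The coarse indices with $|m-h|\le w$ have only $O(h^{p-2})$ shapes in each layer, and contribute $o(\rho_n)$.

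For $m=h+j$, $j>w$, let $\Sigma_m$ be $N_m^{-1/2}\mathrm{Sq}(c)$ restricted to layer $m$. Lemma 2 gives
$$\|\Sigma_m\|_t\le CM^{-mr}/(\varepsilon N_m^{1/2})\le CM^{-j(r+1/2)} .$$
In a thresholded layer, $|\hat c_\lambda-c_\lambda|\le\min(|c_\lambda|,2j)+2|z_\lambda|1(|z_\lambda|>j)$. Its contribution is therefore at most
$$C\varepsilon N_m^{1/2}\big(\|\min(\Sigma_m,j)\|_{\bar s}+e^{-cj^2}\big)\le C\rho_nj^{p+1}M^{j/2}\big(M^{-j(r+1/2)t/\bar s}+e^{-cj^2}\big).$$
This is summable in $j$, because $(2r+1)t>\bar s$.

Each coefficient in layer $m$, and hence $\|\Sigma_m\|_\infty$, is at most $C(m+1)^pM^{m/t}\|\Sigma_m\|_t$. An omitted layer thus contributes at most $C(m+1)^pM^{-m\beta}$, where
$$\beta=r-1/t+1/\bar s>r\alpha(2r+1-2/t)>r\alpha .$$
Choose $c_0$ with $(1-c_0)\beta>r\alpha$ and $1-c_0>\alpha$. The omitted layers then total $o(\rho_n)$. So the risk from all indices of this step is an arbitrarily small multiple of $\rho_n$ when $w$ is large.

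*Step 2. The loss in a block.* Let $c$ be real and $0\le\mu\le1$. Normal integration by parts gives
$$E(Z-\mu\chi(c+Z))^2=1-2\mu P(|c+Z|<B)+\mu^2E\chi(c+Z)^2 .$$
We have $P(|c+Z|\ge B)\le B^{-2}E\chi(c+Z)^2$, $E\chi(c+Z)^2\le\chi(c)^2+1$ and $2\mu B^{-2}\le\mu^2B^{-1}+B^{-3}$. Therefore
$$E(Z-\mu\chi(c+Z))^2\le E\Gamma(\mu,c+Z)\le(1-\mu)^2+(1+B^{-1})\mu^2\chi(c)^2+3B^{-1}. \tag{4.1}$$

By Lemma 3 and Chebyshev's inequality, the block averages of $(z_\lambda-\mu_\lambda(\tau)\chi(y_\lambda))^2$ and of $\Gamma(\mu_\lambda(\tau),y_\lambda)$ differ from their normal expectations by amounts tending to zero in probability. This is uniform in $\tau$, since $\omega_\lambda\asymp M^h$ and the functions $\omega\mapsto\min\{1,(\omega/\tau)^r\}$ on that range form a totally bounded family. All moments are bounded, so the convergence holds in every moment.

For the block $(u,Q)$ define, at points $x\in Q$,
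$$S_u(x)^2=\frac{\varepsilon^2}{\pi_u|Q|}\sum_{\lambda\in(u,Q)}\omega_\lambda^{2r}\chi(c_\lambda)^2\le CB^2 .$$
Compare $\hat\tau$ with $\tau_n(S_u)$. From (4.1), (2.9) and (2.8),
$$\frac{\varepsilon^2}{|Q|}\sum_{\lambda\in(u,Q)}(\hat c_\lambda-c_\lambda)^2\le\pi_u\rho_n^2\big\{(1+O(\eta))(1+B^{-1})S_u^{2\alpha}+CB^{-1}+\epsilon_{u,Q}\big\}. \tag{4.2}$$
Here $C$ does not depend on $B$, and the moments of $\epsilon_{u,Q}$ tend to zero uniformly.

*Step 3. The constraint on the $S_u$.* Let $W_u$ be any functions with $W_u=E^uW_u$ and $0\le W_u\le1$. For $\delta_1>0$ put
$$F=\sum_{(u,Q)}\frac{W_u}{S_u+\delta_1}\sum_{\lambda\in(u,Q)}\varepsilon\omega_\lambda^r\chi(c_\lambda)\Phi_\lambda .$$
By (2.5) and $c\chi(c)\ge\chi(c)^2$,
$$\langle Dg,F\rangle\ge\sum_u\pi_u\int W_uS_u-\delta_1 .$$
The coefficients of $F$ are $O(N^{-1/2})$, and Lemma 1(a) gives $E^u(F_u^2)\le\pi_uW_u^2$. Hölder's inequality and (3.2) yield
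$$\sum_u\pi_u\int W_uS_u\le\gamma_{q'}L\,\||W|\|_{q'}+\delta_1+o(1).$$

The first term on the right is the maximum of $\sum\pi_u\int W_uX_u$ over families $X$ with $\||X|\|_q\le\gamma_{q'}L$. We may restrict $X$ to depend on the first $\ell H$ digits of each coordinate. By the finite-dimensional minimax theorem, one such $X$ serves for all $W$. Maximizing over $W$, and replacing each $X_u$ by its absolute value, we obtain $X_u\ge0$ with
$$\sum_u\pi_u\int(S_u-E^uX_u)_+\le\delta_1+o(1).$$
Regard the $j$th group of $H$ digits of $x_i$ as a function of $U_{ij}$; then $E^u$ is conditional expectation given $\mathcal U_u$. The $S_u$ are bounded, $2\alpha<1$, and $\delta_1$ is arbitrary. So (1.4) gives
$$\Big\|\Big(\sum_u\pi_uS_u^{2\alpha}\Big)^{1/2}\Big\|_s\le\Lambda(\gamma_{q'}L)^\alpha+o(1). \tag{4.3}$$

*Step 4. Conclusion.* The error on the main indices is $\varepsilon N^{1/2}T$, where $T$ has coefficients $\hat c_\lambda-c_\lambda$, bounded by $|z_\lambda|+B$. Apply (3.2) on the event $N^{-1}\sum|\hat c_\lambda-c_\lambda|^{2s+2}\le K$. By Lemma 2 and Hölder's inequality, the complement is negligible for large $K$. The function $\varepsilon^2NV(x)$ is the sum of the left sides of (4.2) over the blocks containing $x$. Thus (4.2) and (4.3) bound this part of the risk by
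$$\rho_n\big\{(1+O(\eta))(1+B^{-1})\gamma_s\Lambda(\gamma_{q'}L)^\alpha+CB^{-1/2}+o(1)\big\}.$$
Choosing $\eta,M,w,B,\ell$ in this order proves the theorem. ∥

Letting the parameters change slowly enough with $n$ gives a single sequence of estimates for which $\delta=0$.

## 5. OPTIMALITY OF $g_n$.

Our prior makes $Dg$ a bounded function of a normal field spread over all shapes. Normal fields on a layer also underlie the recent order results of Bilyk, Neumayer and Ullrich (2026) on entropy numbers. Here we must preserve the constant, and so must show that the nonlinear part of $Dg$ carries negligible information. We use the inequality of Talagrand (1996): if $P^*$ is a normal law with covariance at most $cI$, then any law $P$ can be coupled with $P^*$ at mean square distance at most $2c\,\mathrm{KL}(P,P^*)$.

**THEOREM 3.** *Assume* (1.1)–(1.3) *with normal errors. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat g}R_n(\hat g)/\rho_n\ge\gamma_s\Lambda(\gamma_{q'}L)^\alpha .$$

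**PROOF.** *Step 1. The local variances.* Fix $\eta$ and $M$. By (1.4) there is a family $X$ with $\||X|\|_q\le\gamma_{q'}L/(1+2\eta)$ such that $S_u=E[X_u\mid\mathcal U_u]$ satisfies
$$\Big\|\Big(\sum_u\pi_uS_u^{2\alpha}\Big)^{1/2}\Big\|_s\ge(1-O(\eta))\Lambda(\gamma_{q'}L)^\alpha. \tag{5.1}$$
We may suppose that the $X_u$ are strictly positive and depend on finitely many $M$-adic digits of the $U_{ij}$. To arrange this, condition on many digits, use Jensen's inequality and Fatou's lemma, add a small constant, and rescale.

We may also increase $\ell$ without changing the laws involved. If $2\ell'+1=k(2\ell+1)$, put $X_{u'}=X_{\lfloor u'/k\rfloor}$ and rename $U_{ij}$ as $U_{i,kj}$. We let $\ell\to\infty$ along these values. Identify the leading digits of $U_{ij}$ with the leading digits of the $j$th group of $H$ digits of $x_i$. Then $X_u$ and $S_u=E^uX_u$ are functions on the cube. They are constant on each of a fixed number of product sets $A$ which partition it.

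*Step 2. The prior.* For $\lambda$ in the block $(u,Q)$, let $\zeta_\lambda$ be independent $N(0,v_\lambda)$ variables with
$$v_\lambda=\varepsilon^2\,\theta_{u,Q}\big((\tau_n(S_u)/\omega_\lambda)^r-1\big)_+ .$$
The factor $\theta_{u,Q}$ is chosen to make $|Q|^{-1}\sum\omega_\lambda^{2r}v_\lambda=\pi_uS_u^2$. Fix $w$ large. Then (2.8) and the equality case of (2.9) show that $\theta_{u,Q}=1+O(\eta)$ and that
$$|Q|^{-1}\sum_{\lambda\in(u,Q)}\frac{v_\lambda\varepsilon^2}{v_\lambda+\varepsilon^2}\|\Phi_\lambda\|_2^2=(1+O(\eta))\pi_u\rho_n^2S_u^{2\alpha}. \tag{5.2}$$
Also $v_\lambda\le C\varepsilon^2$. Put
$$\varphi_0=\sum\omega_\lambda^r\zeta_\lambda\psi_\lambda,\qquad g_0=\mathbf J\varphi_0=\sum\zeta_\lambda\Phi_\lambda,$$
and let $\varphi_{0,u}$ be the part of $\varphi_0$ from cell $u$. By the law of large numbers, $E^u(\varphi_{0,u}^2)-\pi_uS_u^2\to0$ in mean.

By the equality case of Hölder's inequality and approximation, there is a smooth bounded $\Psi$, with bounded derivative, such that
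$$EZ\Psi(Z)=E\Psi'(Z)=1,\qquad \|\Psi(Z)\|_q\le(1+\eta)/\gamma_{q'} .$$
Define
$$T=\sum_u\frac{X_u}{S_u}\varphi_{0,u},\qquad\varphi=|X|\,\Psi(T/|X|),\qquad g=\mathbf J\varphi .$$
On each set $A$, $T$ agrees with a sum to which Theorem 1 applies, and whose $V$ is $|X|^2+o(1)$ in $L_1(A)$, in probability. If $q<\infty$, then (3.1) with $G=1_A$ gives $\|\varphi\|_q=\||X|\|_q\|\Psi(Z)\|_q+o(1)$ in probability. If $q=\infty$, then $\|\varphi\|_\infty\le L$ always. Integration in one variable is a contraction of $L_q$. Hence $g\in\mathcal G$ with probability $1-o(1)$.

*Step 3. The coefficients of $\varphi-\varphi_0$.* Fix $w'>w$. Let $F=N^{-1/2}\sum t_\lambda\psi_\lambda$, with $|t_\lambda|\le1$, be a sum over the pure indices with $|m-h|\le w'$. Apply (3.1), with $w'$ for $w$ and $G=1_A$, to linear combinations of $T$ and $F$. On $A$ the pair $(T,F)$ is then asymptotically a mixture of centred normal pairs. In these, $T$ has variance $|X|^2$, and the covariance is $\sum_u(X_u/S_u)E^u(\varphi_{0,u}F_u)$.

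Since $\|F\|_4\le C$, we may pass to the limit in $\int_A\varphi F$. Use normal integration by parts, sum over $A$, and recall that $E^uX_u=S_u$. This gives
$$\int\varphi F=\sum_u\int\frac{X_u}{S_u}E^u(\varphi_{0,u}F_u)+o(1)=\int\varphi_0F+o(1),$$
in probability and uniformly in $F$. Choosing the $t_\lambda$ to be signs, we conclude that $N^{-1/2}\sum|\langle\varphi-\varphi_0,\psi_\lambda\rangle|=o(1)$ over these indices. This holds in mean too, because $E\|\varphi-\varphi_0\|_2^2\le C$.

Write $g-g_0=\varepsilon\sum_\lambda\xi_\lambda\Phi_\lambda$, where $\xi_\lambda=\langle\varphi-\varphi_0,\psi_\lambda\rangle/(\varepsilon\omega_\lambda^r)$. From here on $C$ does not depend on $w'$. For every $m$,
$$E\sum_{\text{layers}\,\ge m}\xi_\lambda^2\le CNM^{2r(h-m)}. \tag{5.3}$$
A layer $m<h-w'$ has at most $CNM^{m-h}$ indices. By Hölder's inequality its contribution to $E\sum|\xi_\lambda|^\alpha$ is at most $CNM^{-(h-m)/2}$. In the layers $|m-h|\le w'$ there are only $o(N)$ coarse indices, and the pure ones satisfy $E\sum|\xi_\lambda|=o(N)$. Therefore
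$$E\sum_{\text{layers}\,\le h+w'}|\xi_\lambda|^\alpha\le N\big(CM^{-w'/2}+o(1)\big). \tag{5.4}$$

*Step 4. Comparison with a normal posterior.* Let $\nu_\lambda$ be $\xi_\lambda$ rounded toward zero to an integer in the layers up to $h+w'$, and $\nu_\lambda=0$ elsewhere. Let $g_1=\varepsilon\sum(\xi_\lambda-\nu_\lambda)\Phi_\lambda$. Write $\delta'$ for any quantity of the form $Cw'M^{-w'/2}+o(1)$.

By (5.3), (5.4) and Lemma 1(a), $E\|g_1\|_2^2\le\delta'\varepsilon^2N$. Moreover $g_1=\mathbf J\varphi_1$ with $\|\varphi_1\|_2\le\|\varphi-\varphi_0\|_2$, and $D_n=o(\rho_n^2)$. So (2.7) gives $\sigma^{-2}E\sum_jg_1(x_j)^2\le\delta'N$.

Reveal $\nu$ to the statistician. The data are then equivalent to $\nu$ together with
$$Y_j'=Y_j-\varepsilon\sum_\lambda\nu_\lambda\Phi_\lambda(x_j)=g_0(x_j)+g_1(x_j)+e_j .$$
Let $P$ be the law of $(\zeta,\nu,Y')$. Define a second law $P^*$ as follows. The vector $\zeta$ has the same law as before, and $Y_j'=g_0(x_j)+e_j$. The $\nu_\lambda$ in the layers up to $h+w'$ are independent of $(\zeta,Y')$ and of each other, with probabilities proportional to $\exp(-a|\nu_\lambda|^\alpha)$, where $a=2w'\log M$. There are at most $CNM^{w'}$ of them, and each normalizing sum is at most $1+Ce^{-a}$. Hence
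$$\mathrm{KL}(P,P^*)\le aE\sum|\nu_\lambda|^\alpha+CNM^{w'}e^{-a}+\frac1{2\sigma^2}E\sum_jg_1(x_j)^2\le\delta'N .$$

Under $P^*$, the law of $\zeta$ given $(\nu,Y')$ is normal, with a fixed covariance $\Sigma\le\mathrm{diag}(v_\lambda)\le C\varepsilon^2I$. By the chain rule for KL and Talagrand's inequality, we can adjoin to the true experiment a vector $\zeta'$ which has this conditional law and satisfies $E\sum(\zeta_\lambda-\zeta'_\lambda)^2\le\delta'\varepsilon^2N$. Thus
$$g=\varepsilon\sum\nu_\lambda\Phi_\lambda+\sum\zeta'_\lambda\Phi_\lambda+g_2,\qquad E\|g_2\|_2^2\le\delta'\rho_n^2. \tag{5.5}$$

*Step 5. Conclusion.* We have $D_nM^{2hr}\to0$. So (2.7) and Lemma 1(a) bound the information matrix of $Y'$ about $\zeta$, under $P^*$, by $(1+o(1))\varepsilon^{-2}I$. The conditional variance of $\sum\zeta'_\lambda\Phi_\lambda(x)$ is therefore at least $1-o(1)$ times
$$\sum_\lambda\frac{v_\lambda\varepsilon^2}{v_\lambda+\varepsilon^2}\Phi_\lambda(x)^2 .$$
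Let $\rho_n^2F_u$ be the part of this sum from cell $u$. Then $|F_u|\le C\ell^{1-p}$. As the $\Phi_\lambda$ are piecewise polynomials, $F_u$ is uniformly within $CM^{-H}$ of a function constant on the boxes of Lemma 5. That lemma and (5.2) show that the variance is at least $(1-O(\eta))\rho_n^2\sum_u\pi_uS_u^{2\alpha}$, apart from a term which is $o(\rho_n^2)$ in $L_2$.

Consider the bounded Lipschitz loss $l_K(y)=\min(|y|,K)^s$. Among all shifts of a centred normal variable, its expectation is least for the zero shift. Use (5.5), and recall that $g\in\mathcal G$ with probability $1-o(1)$. For every estimate $\hat g$ we obtain
$$\frac{R_n(\hat g)^s}{\rho_n^s}\ge\int E\,l_K\Big((1-O(\eta))Z\Big(\sum_u\pi_uS_u(x)^{2\alpha}\Big)^{1/2}\Big)dx-C_K\sqrt{\delta'}-o(1).$$
Let $n$, $\ell$, $w'$ and $K$ tend to infinity in turn. Then apply (5.1) and let $\eta\to0$. ∥

Theorems 2 and 3 together prove (1.5).

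## 6. EVALUATION OF THE CONSTANT.

**THEOREM 4.** *Assume $p\ge2$ and* (1.3). *Then $1\le\Lambda<\infty$. If $s\le2(2r+1)$, then $\Lambda=1$. If $s>12r+4$, then $\Lambda>1$.*

**PROOF.** The choice $X_u=1$ gives $\Lambda\ge1$. For an admissible $X$ let $S_u=E[X_u\mid\mathcal U_u]$, and let $I$ be the norm in (1.4). Choose a finite $t\in(1,q]$ with $t\ge\alpha s$. Jensen's inequality and (2.2) give $I\le\||S|\|_t^\alpha\le C$.

Suppose that $s\le2(2r+1)$. Put $t=\min(q,2)$ and $\bar s=\max(s,2)$, so that $\alpha\bar s\le t$. Repeated use of Jensen's inequality gives
$$I\le\Big(E\sum\pi_uS_u^{\alpha\bar s}\Big)^{1/\bar s}\le\Big(E\sum\pi_uX_u^t\Big)^{\alpha/t}\le\||X|\|_t^\alpha\le1 .$$

For the last assertion let $\theta=\sum_{u_1\ge j}\pi_u=(1-j/(\ell+\frac12))^{p-1}$, which can be made arbitrarily close to $\frac12$. Let $\xi$ be a symmetric sign determined by $U_{1j}$. For small $\delta$ put
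$$X_u=1+\delta\xi\quad(u_1\ge j),\qquad X_u=1-\frac{\theta}{1-\theta}\,\delta\xi\quad(u_1<j).$$
Then $|X|^2=1+\delta^2\theta/(1-\theta)$ is constant. We have $S_u=1+\delta\xi$ in the first case and $S_u=1$ in the second. After $X$ is divided by $|X|$, Taylor's formula gives
$$I^s=1+\frac{s\alpha\theta\delta^2}2\Big\{(s-2)\alpha\theta-(1-2\alpha)-\frac1{1-\theta}\Big\}+O(\delta^4).$$
At $\theta=\frac12$ the expression in braces is positive exactly when $s>12r+4$. ∥

For bounded derivatives and quadratic loss we have $\gamma_{q'}^2=2/\pi$ and $\Lambda=1$. Under (1.2) and normal errors, (1.5) becomes
$$\inf_{\hat g}\sup_{g\in\mathcal G}E\int(\hat g-g)^2\sim\Big\{\frac{2(2r+1)L^2}{\pi}\Big\}^{\frac1{2r+1}}\Big\{\frac{r\sigma^2(\log n)^{p-1}}{(r+1)(2r+1)^{p-1}\pi^p(p-1)!\,n}\Big\}^{\frac{2r}{2r+1}} .$$

We have not found a closed form for $\Lambda$ when $s>2(2r+1)$, nor the exact value of $s$ at which it first exceeds one. The cases $q=1$ and $s\ge(2r+1)q$ are not treated here.
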